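\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{clm}{Claim}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\del}{\mathrm{del}}
\newcommand{\dis}{\mathrm{dis}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\AT}{\mathrm{AT}}

\title{Tight bounds for fair representation by feature deletion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Withholding features is a common remedy for unfair automated decisions, and it never puts a false value in anyone's record. It is also thought to be ineffective. The remaining features encode what was withheld, and Lechner, Ben-David, Agarwal and Ananthakrishnan showed that the effect of a feature on fairness cannot be judged apart from the other features.

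We prove that deletion is as powerful as arbitrary representation design once the deleted set may vary from person to person. Consider $n$ weakly dependent features and $k$ classification tasks in which no combination of group and label is rare. Every representation can be matched on all the tasks, up to $\eta$ in Demographic Parity and Equalized Odds unfairness and up to $o(1)$ in accuracy as $n$ grows, by one that only deletes
\[
O\Big(\sqrt{nk\cdot\min\{\eta^{-2},\,k+\log(1/\eta)\}}\Big)
\]
features of the average individual. The fairness guarantee covers every downstream classifier. The bound is optimal in $n$, $k$ and $\eta$ whenever it is below $n$. In contrast, a fixed list of banned features may leave only $O(\eta^2n)$ features in place. For arbitrary feature distributions, we characterize when $o(n)$ deletions suffice.
\end{abstract}

\section{Introduction}
A law or policy that aims to prevent discrimination often works by withholding inputs. A question is struck from an application form, or a field is blanked in a credit report. Deletion has a virtue that learned fair representations \cite{zemel} and data repair \cite{feldman,calmon} lack. Whatever is left in a person's record is true, and it keeps its meaning for uses that nobody planned for.

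The theory has been discouraging. Lechner, Ben-David, Agarwal and Ananthakrishnan \cite{lechner} proved that deleting a feature can help or harm fairness, depending on which other features are present. They showed that adding one perfectly fair feature to a perfectly fair representation can make it maximally unfair. They also showed that the fairness requirements of different tasks conflict, and they asked what one representation can guarantee for several tasks. Taken together, these themes raise a question: \emph{how much of what an arbitrary representation achieves for several tasks can be achieved by deletion, and how much has to be deleted?}

We show that, for weakly dependent features, deletion achieves all of it at the cost of a vanishing fraction of the features. The deleted features have to be chosen separately for each individual. We determine their number up to a constant factor.

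This is consistent with \cite{lechner}. The results there on features concern deleting the same features for everyone. The results on several tasks limit all representations, including ours, and we show that deletion reaches those limits. Our designer also knows the data distribution, which \cite{lechner} proves to be necessary.

\subsection{What is \textit{feature deletion}?}
The term covers two kinds of rule.
\begin{description}
\item[Fixed deletion.] A list of features is removed from every record.
\item[Individual deletion, or \emph{redaction}.] A curator looks at an individual and decides, possibly at random, which entries of the record to blank. The other entries are released unchanged.
\end{description}
Under the second kind of rule, the positions of the blanks can reveal information. We therefore guard against the \emph{malicious} agent of \cite{lechner}, who knows the distribution and the rule, sees the blanks, and may apply any classifier.

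\subsection{Our results}
In this summary the features are weakly dependent, except in the last item. Each task has its own labels and its own pool of applicants, and every combination of group and label has probability bounded below. Put
\[
\Lambda(k,\eta)=k\cdot\min\{\eta^{-2},\,k+\ln(1/\eta)\}.
\]
\begin{enumerate}
\item \emph{Almost the whole record can be added to any representation} (Theorem~\ref{thm:main}). Every $k$-bit representation can be published together with a redacted record, raising its unfairness on each of $k$ tasks by at most $\eta$. If $q_i$ is the probability that feature $i$ is deleted, then $\sum_i q_i^2=O(\Lambda)$. This bound does not depend on the number of features. In every context, then, only a bounded number of features must be withheld often.

\item \emph{Deletion alone matches every representation} (Theorem~\ref{thm:alone}). Every attainable combination of accuracy and fairness on $k$ tasks is approximately attained by deleting $O(\sqrt{n\Lambda})$ features.

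\item \emph{One redaction serves many unforeseen tasks} (Corollary~\ref{cor:generic}). A curator who knows no tasks can achieve exact Demographic Parity with $O(\sqrt n)$ deletions. The result is nearly accurate and nearly Equalized Odds fair for every task that reads a few features outside a set of bounded size.

\item \emph{The number of deletions is optimal} (Theorem~\ref{thm:lower}). Some instances need $\Omega(\min\{n,\sqrt{n\Lambda}\})$ deletions, even with independent features and one marginal shared by all tasks.

\item \emph{The exact condition on the features} (Theorem~\ref{thm:general}). For arbitrary distributions, $o(n)$ deletions always suffice for $o(n)$ tasks if and only if $o(n)$ bits of information cannot move the distribution of the record far in Hamming transportation distance.
\end{enumerate}

\noindent{\bf Paper road map:}
We discuss earlier work in Section~\ref{sec:related} and fix definitions in Section~\ref{sec:setup}. Section~\ref{sec:upper} constructs the redactions, and Section~\ref{sec:lower} proves them optimal. Section~\ref{sec:general} treats arbitrary feature distributions. Section~\ref{sec:conclusion} concludes, and the appendix contains two routine proofs.

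\section{Related Work}\label{sec:related}
Fair representations were introduced by Zemel et al.\ \cite{zemel}. McNamara et al.\ \cite{mcnamara} proved guarantees against untrusted users, and Agarwal and Deshpande \cite{agarwal} constructed randomized fair representations with optimal accuracy for one task. Methods that stay close to the raw record \cite{feldman,calmon,gordaliza} do so by changing its values. Shen et al.\ \cite{shen} observed that a representation that hides the group and predicts a label well is approximately fair in several other senses. The last step of Corollary~\ref{cor:generic} uses that idea.

The closest work on data-dependent deletion comes from privacy. Ye, Cho and El Rouayheb \cite{ye} give a sequential erasure mechanism that makes a genome independent of chosen sensitive positions. They express its rate through the conditional laws that the mechanism itself induces, and prove it optimal for a Markov chain with one sensitive position. Ma{\ss}ny et al.\ \cite{massny1,massny2} study local redaction of Markov data. Fairness for $k$ tasks involves $\Theta(k)$ bits about each person. Hiding that many bits perfectly can cost $\sqrt{n\,2^{\Omega(k)}}$ deletions (Section~\ref{sec:lower}), and it also hides the labels. Our bounds are polynomial in $k$, and our redactions preserve accuracy.

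Several ingredients of our proofs are known. Blanking the entries on which some records disagree is cell suppression from $k$-anonymity \cite{sweeney}. Signals that are independent of an attribute correspond to couplings \cite{strack}, and decomposing a prior into extreme posteriors is standard in perfect privacy \cite{rassouli}. Lemma~\ref{lem:coupling} is a transportation inequality of the kind that Marton proved for two measures \cite{marton96,marton19}. Its proof follows the entropy along a Markov chain, as in Otto and Villani \cite{otto}. Gluing two-measure couplings would lose a factor equal to the number of measures. Our version avoids that loss, which is what makes the bounds tight. The lower bound uses a standard embedding of the type found by Kashin \cite{kashin}.

\section{Formal Setup}\label{sec:setup}
Let $X$ be a finite domain with a distribution $P$ and a partition into groups $A$ and $D$. There are $n$ features $f_i:X\to\Omega_i$. The \emph{record} of $x$ is $f(x)=(f_1(x),\dots,f_n(x))$, an element of the finite set $\Omega=\prod_i\Omega_i$. We write $\mu$ for its law. Nothing is assumed about how groups and labels depend on the record.

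A \emph{representation} is a randomized map from $X$ to a finite set. We identify it with its output on $x\sim P$. When we add a component $R$ to a representation $F$, the two may share randomness, and the joint law of $x$ and $F$ stays the same. Entropy $H$ and relative entropy $\KL$ use natural logarithms.

\begin{defn}[Redaction]
A redaction is a representation $R=(R_1,\dots,R_n)$ with $R_i\in\{f_i(x),*\}$. We write $q_i=\Pr[R_i=*]$ and $\del(R)=\sum_iq_i$.
\end{defn}

\subsection{Tasks and group fairness}
A \emph{task} $\tau=(B,t)$ consists of a pool $B\subseteq X$ and a labeling $t:X\to\{0,1\}$. Its marginal is $P(\cdot\mid B)$. Its four \emph{cells} are $B_{G,y}=B\cap G\cap t^{-1}(y)$, for $G\in\{A,D\}$ and $y\in\{0,1\}$. The task is \emph{$\rho$-balanced} if each cell has probability at least $\rho>0$ under $P$. For a representation $Z$, let $\err_\tau(Z)=\min_h\Pr[h(Z)\ne t(x)\mid B]$, where $h$ ranges over all $\{0,1\}$-valued classifiers.

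We use the adversarial unfairness of \cite{lechner}, for Demographic Parity (DP) and for Equalized Odds (EO) \cite{hardt}.

\begin{defn}[Adversarial unfairness]
\begin{align*}
U^{\mathrm{DP}}_\tau(Z)&=\max_h\big|\E[h(Z)\mid B\cap A]-\E[h(Z)\mid B\cap D]\big|,\\
U^{\mathrm{EO}}_\tau(Z)&=\max_h\ \frac12\sum_{y\in\{0,1\}}\big|\E[h(Z)\mid B_{A,y}]-\E[h(Z)\mid B_{D,y}]\big|.
\end{align*}
A conclusion about $U_\tau$ is asserted for both notions at once.
\end{defn}

For $g:X\to\mathbb R$ put
\[
\|g\|_Z=\tfrac12\,\E\big|\E[g(x)\mid Z]\big|.
\]
This cannot increase when $Z$ is replaced by a function of $Z$. If $\E g=0$, it equals $\max_h|\E[g(x)h(Z)]|$. Let $g_y=\one_{B_{A,y}}/P(B_{A,y})-\one_{B_{D,y}}/P(B_{D,y})$. The three \emph{tests} of a task are
\[
g^{\mathrm{DP}}=\frac{\one_{B\cap A}}{P(B\cap A)}-\frac{\one_{B\cap D}}{P(B\cap D)},
\qquad g^{+}=\frac{g_1+g_0}{2},\qquad g^{-}=\frac{g_1-g_0}{2}.
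\]
Since $|a|+|b|=\max\{|a+b|,|a-b|\}$, we have
\begin{equation}\label{eq:tests}
U^{\mathrm{DP}}_\tau(Z)=\|g^{\mathrm{DP}}\|_Z,\qquad
U^{\mathrm{EO}}_\tau(Z)=\max\{\|g^+\|_Z,\|g^-\|_Z\}.
\end{equation}
Each test $g$ of a $\rho$-balanced task satisfies $\E g^2\le1/\rho$ and $|g|\le1/(2\rho)$.

\subsection{Weakly dependent features}
For a distribution $\nu\ll\mu$, let $\nu K_i$ be the law obtained by drawing $\omega\sim\nu$ and redrawing $\omega_i$ from $\mu(\cdot\mid\omega_{-i})$. By the chain rule,
\[
\delta_i(\nu):=\KL(\nu\|\mu)-\KL(\nu K_i\|\mu)
=\E_{\omega\sim\nu}\,\KL\big(\nu(\cdot\mid\omega_{-i})\,\big\|\,\mu(\cdot\mid\omega_{-i})\big).
\]

\begin{defn}[Approximate tensorization \cite{caputo}]
The law $\mu$ satisfies $\AT(C)$ if $\KL(\nu\|\mu)\le C\sum_i\delta_i(\nu)$ for all $\nu\ll\mu$.
\end{defn}

This is our notion of weak dependence. Independent features satisfy $\AT(1)$. High-temperature Ising and Potts models satisfy $\AT(C)$ with $C$ independent of $n$ \cite{caputo}, as do many other graphical models \cite{chen}.

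\section{Can deletion make a record fair?}\label{sec:upper}
We begin with an example in which fixed deletion fails, although the features are independent and each is nearly uncorrelated with the group. The proof is in the appendix.

\begin{clm}\label{clm:fixed}
Let $n$ be odd, let the record be uniform on $\{\pm1\}^n$, and let the group be its majority. Any fixed set of features with DP unfairness at most $\eta$ on the pool $X$ has at most $49\eta^2n$ elements.
\end{clm}

Individual deletion makes the same example exactly fair with at most $1.7\sqrt n$ deletions on average (see Corollary~\ref{cor:generic}). Our main theorem extends this to many tasks and to an arbitrary representation $F$ that is published alongside the record.

\begin{thm}\label{thm:main}
Suppose that $\mu$ satisfies $\AT(C)$. Let $\tau_1,\dots,\tau_k$ be $\rho$-balanced tasks, let $F$ be a representation with at most $2^b$ values, and let $\eta\in(0,1)$. There is a redaction $R$ such that
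\[
U_{\tau_j}(F,R)\le U_{\tau_j}(F)+\eta\qquad\text{for all }j,
\]
and
\[
\sum_{i=1}^nq_i^2\le Q:=8C\min\Big\{\Big\lceil\frac1{4\rho\eta^2}\Big\rceil(b+2k),\ \ (3k+1)\Big(b+2k+\ln\frac1{\rho\eta}\Big)\Big\}.
\]
In particular, $\del(R)\le\sqrt{nQ}$.
\end{thm}

For fixed $C$ and $\rho$, and $b\le k$, we have $Q=O(\Lambda(k,\eta))$.

The curator will hide each individual among a few fictitious people. Their groups and labels are chosen so that even the full list of these people gives an agent little new power to discriminate. Their records are chosen to agree with the true record almost everywhere. The curator then blanks the entries on which the records disagree.

Two lemmas carry this out. For a coupling $\pi$ of several random records, let $\dis_i(\pi)$ be the probability that their $i$th entries are not all equal.

\begin{lem}\label{lem:coupling}
If $\mu$ satisfies $\AT(C)$, then any distributions $\nu_1,\dots,\nu_m\ll\mu$ have a coupling $\pi$ with
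\[
\sum_{i=1}^n\dis_i(\pi)^2\le8C\sum_{j=1}^m\KL(\nu_j\|\mu).
\]
If $\mu$ is a product measure, $8C$ can be replaced by $2$.
\end{lem}

\begin{proof}
\emph{Undoing one redraw.} Fix $i$, and let $(\omega^1,\dots,\omega^m)$ be any coupling of $\nu_1K_i,\dots,\nu_mK_i$. We turn it into a coupling of $\nu_1,\dots,\nu_m$ by altering only $i$th entries. Put
\[
u_j=\frac{\nu_j(\omega^j_i\mid\omega^j_{-i})}{\mu(\omega^j_i\mid\omega^j_{-i})},\qquad a_j=(1-u_j)_+.
\]
Draw one uniform $\xi\in[0,1]$, shared by all $j$. For each $j$ with $\xi<a_j$, redraw $\omega^j_i$ with probabilities proportional to $(\nu_j(\cdot\mid\omega^j_{-i})-\mu(\cdot\mid\omega^j_{-i}))_+$. Given $\omega^j_{-i}$, the resulting entry has conditional law $\min\{\nu_j,\mu\}+(\nu_j-\mu)_+=\nu_j$. Since $K_i$ does not affect the law of $\omega^j_{-i}$, the $j$th record now has law $\nu_j$.

For $u\ge0$ we have $(1-u)_+^2\le2(u\ln u-u+1)$. Indeed, $u\ln u-u+1$ is nonnegative, vanishes with its derivative at $1$, and has second derivative at least $1$ on $(0,1]$. Taking expectations gives $\E a_j^2\le2\delta_i(\nu_j)$. Because $\xi$ is shared,
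\begin{equation}\label{eq:step}
\Pr[\text{some record is altered}]\le\E\max_ja_j
\le\Big(\sum_j\E a_j^2\Big)^{1/2}\le\Big(2\sum_j\delta_i(\nu_j)\Big)^{1/2}.
\end{equation}

\emph{Product measures.} Here $\nu_jK_1\cdots K_n=\mu$ for all $j$. Start from $m$ copies of one sample from $\mu$, and undo $K_n,\dots,K_1$ in turn. Entry $i$ is touched in only one step. The squares of the bounds \eqref{eq:step} telescope to $2\sum_j\KL(\nu_j\|\mu)$.

\emph{The general case.} Draw $i_1,\dots,i_N$ independently and uniformly from $[n]$. Put $\nu_j^0=\nu_j$ and $\nu_j^r=\nu_j^{r-1}K_{i_r}$. With expectations over the indices, define
\[
H_r=\E\sum_j\KL(\nu_j^r\|\mu),\qquad \Delta_{r,i}=\E\sum_j\delta_i(\nu_j^{r-1}).
\]
By $\AT(C)$,
\begin{equation}\label{eq:drop}
H_{r-1}-H_r=\frac1n\sum_i\Delta_{r,i}\ge\frac{H_{r-1}}{Cn}.
\end{equation}
In particular, $H_N\to0$ as $N\to\infty$.

Given the indices, couple each $\nu_j^N$ maximally with one common sample from $\mu$. By Pinsker's inequality, the overall probability that these records are not all equal is at most $\sqrt{mH_N/2}$. Now undo steps $N,\dots,1$. Averaging over the indices gives a coupling $\pi$ of $\nu_1,\dots,\nu_m$. The index $i_r$ is independent of the measures $\nu_j^{r-1}$, so \eqref{eq:step} and Jensen's inequality give
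\[
\dis_i(\pi)\le\sqrt{mH_N/2}+\frac1n\sum_{r=1}^N\sqrt{2\Delta_{r,i}}.
\]
By the triangle inequality in $\mathbb R^n$ and the equality in \eqref{eq:drop},
\[
\Big(\sum_i\dis_i(\pi)^2\Big)^{1/2}\le\sqrt{nmH_N/2}+\sqrt{2/n}\,\sum_{r=1}^N\sqrt{H_{r-1}-H_r}.
\]
Terms with $H_{r-1}=0$ vanish. For the others, the inequality in \eqref{eq:drop} gives
\[
\sqrt{H_{r-1}-H_r}\le\sqrt{Cn}\,\frac{H_{r-1}-H_r}{\sqrt{H_{r-1}}}
\le2\sqrt{Cn}\,\big(\sqrt{H_{r-1}}-\sqrt{H_r}\big).
\]
The norm is therefore at most $\sqrt{nmH_N/2}+\sqrt{8CH_0}$. Let $N\to\infty$ and use the compactness of the set of couplings.
\end{proof}

The second lemma turns couplings into redactions. Let $S$ be a function on $X$, which we call the \emph{profile}. Put $p(c,s)=\Pr[F=c,S=s]$, and let $\mu_{c,s}$ be the law of the record given this event. Call a representation $V$ a \emph{cover} if $F$ is a function of $V$, and $V$ is conditionally independent of $x$ given $(F,S)$. For a value $v$ of $V$, let $c(v)$ be the corresponding value of $F$, and let $\Sigma(v)$ be the support of $S$ given $V=v$.

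\begin{lem}\label{lem:cover}
Let $V$ be a cover. For each $v$, let $\pi_v$ be a coupling of the laws $\mu_{c(v),s}$, $s\in\Sigma(v)$. There is a redaction $R$ with $q_i=\E[\dis_i(\pi_V)]$ such that $\|g\|_{(F,R)}\le\|g\|_V$ for every function $g$ of the profile. If $\mu$ satisfies $\AT(C)$, the couplings can be chosen so that
\begin{equation}\label{eq:cover}
\sum_iq_i^2\le8C\;\E\Big[\one\{|\Sigma(V)|>1\}\sum_{s\in\Sigma(V)}\ln\frac1{p(F,s)}\Big].
\end{equation}
For independent features, $8C$ can be replaced by $2$.
\end{lem}

\begin{proof}
Given $x$ and $V=v$, draw a tuple $(\omega^s)_{s\in\Sigma(v)}$ from $\pi_v$ conditioned on $\omega^{S(x)}=f(x)$. If the $i$th entries of the tuple agree, let $R_i$ be their common value. Otherwise let $R_i=*$. The tuple contains the true record, so $R$ is a redaction.

Given $V=v$ and $S=s$, the record has law $\mu_{c(v),s}$, because $V$ is a cover. The tuple therefore has law $\pi_v$, whatever $s$ is. This gives the formula for $q_i$. It also shows that $R$ is independent of $S$ given $V$, so
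\[
\|g\|_{(F,R)}\le\|g\|_{(V,R)}=\|g\|_V.
\]

Since $\mu_{c,s}\le\mu/p(c,s)$, we have $\KL(\mu_{c,s}\|\mu)\le\ln(1/p(c,s))$. Take $\pi_v$ from Lemma~\ref{lem:coupling}. Nothing is deleted when $|\Sigma(v)|=1$, so \eqref{eq:cover} follows from $q_i^2\le\E[\dis_i(\pi_V)^2]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let the profile of $x$ list its group and, for each task, whether $x$ is outside the pool, inside with label $0$, or inside with label $1$. All $3k$ tests are functions of the profile. The pair $(F,S)$ has at most $2^{b+1}3^k\le e^{b+2k}$ values. By \eqref{eq:tests} and Lemma~\ref{lem:cover}, it suffices to find a cover that satisfies $\|g\|_V\le\|g\|_F+\eta$ for every test and makes \eqref{eq:cover} small. We give one cover for each term of the minimum.

\emph{A sampled cover.} Let $m=\lceil1/(4\rho\eta^2)\rceil$. Given $F=c$, draw $m-1$ independent profiles from the law of $S$ given $F=c$. Insert the true profile among them at a uniformly random position $J$, obtaining $s_1,\dots,s_m$. Put $V=(F,s_1,\dots,s_m)$.

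Given $F$ and $J$, the profiles $s_1,\dots,s_m$ are i.i.d., with a law that does not depend on $J$. So $J$ is uniform given $V$, and $\E[g\mid V]=\frac1m\sum_jg(s_j)$. Given $F$, this average has mean $\E[g\mid F]$ and variance at most $\E[g^2\mid F]/m$. Hence
\[
\|g\|_V\le\|g\|_F+\tfrac12\sqrt{\E g^2/m}\le\|g\|_F+\eta.
\]
Each pair $(F,s_j)$ has the law of $(F,S)$. The expectation in \eqref{eq:cover} is therefore at most $mH(F,S)\le m(b+2k)$.

\emph{A balanced cover.} Let $\theta=\rho\eta\,e^{-b-2k}$. Call a pair $(c,s)$ \emph{rare} if $p(c,s)<\theta$, and \emph{common} otherwise. Rare pairs have total probability at most $\rho\eta$, so $\E[|g|\one_{\mathrm{rare}}]\le\eta$ for every test $g$.

For each $c$ that belongs to a common pair, let $w_c$ be the law of $S$ given that $F=c$ and the pair is common. Consider the polytope of distributions on the support of $w_c$ that give all tests the same means as $w_c$. It is defined by nonnegativity and $3k+1$ equations, so each vertex has at most $3k+1$ nonzero coordinates. Write $w_c=\sum_w\alpha_c(w)\,w$ as a mixture of vertices.

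If the individual's pair $(c,s)$ is common, choose the vertex $w$ with probability $\alpha_c(w)w(s)/w_c(s)$. If the pair is rare, let $w$ be the point mass at $s$. Put $V=(F,w)$. By Bayes' rule, the law of $S$ given $V$ is $w$. For every test $g$ it follows that
\[
2\|g\|_V=\E[|g|\one_{\mathrm{rare}}]+\sum_c\big|\E[g\,\one_{F=c}\one_{\mathrm{common}}]\big|
\le2\|g\|_F+2\,\E[|g|\one_{\mathrm{rare}}]\le2\|g\|_F+2\eta.
\]
Rare pairs contribute nothing to \eqref{eq:cover}, so the expectation there is at most $(3k+1)\ln(1/\theta)$.

Finally, $\del(R)\le\sqrt{nQ}$ by the Cauchy--Schwarz inequality.
\end{proof}

The proof gives three further facts. First, the guarantee of the sampled cover holds simultaneously for every $\rho$-balanced task whose cells are determined by the profile, such as those built from intersections of the pools. Second, taking $\theta$ to be the least positive value of $p(c,s)$ preserves unfairness exactly, with $\sum_iq_i^2\le8C(3k+1)\ln(1/\theta)$. Third, the method covers noisy labels and marginals of bounded density with respect to $P$. Their tests are bounded real functions. Rounding them to multiples of $\eta$ changes each $\|g\|_Z$ by at most $\eta/4$, and the rounded values form a profile of $O(k\log(2/\eta))$ bits.

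Next we dispense with $F$, so that nothing but the redacted record is published.

\begin{thm}\label{thm:alone}
Suppose that $\mu$ satisfies $\AT(C)$ and $n\ge2k$. Let $\tau_1,\dots,\tau_k$ be $\rho$-balanced tasks, let $\eta\in(0,1)$, and let $Q$ be as in Theorem~\ref{thm:main} with $b=k$. For every representation $Z$ there is a redaction $R'$ with $\del(R')\le\sqrt{nQ}+k$ such that, for all $j$,
\[
U_{\tau_j}(R')\le U_{\tau_j}(Z)+\eta,\qquad
\err_{\tau_j}(R')\le\err_{\tau_j}(Z)+\frac1{4\rho}\sqrt{\frac{2Q}{n}}.
\]
\end{thm}

\begin{proof}
Let $h_j$ be an optimal classifier on $Z$ for $\tau_j$, and let $F=(h_1(Z),\dots,h_k(Z))$. Then $U_{\tau_j}(F)\le U_{\tau_j}(Z)$. Apply Theorem~\ref{thm:main} to obtain $R$. Let $i_1,\dots,i_k$ be the features with the smallest $q_i$. Each satisfies $q_{i_j}^2\le Q/(n-k+1)\le2Q/n$.

Obtain $R'$ from $R$ by also deleting feature $i_j$ whenever $h_j(Z)=0$. This adds at most $k$ deletions. Since $R'$ is a function of $(F,R)$, the bound on unfairness holds. Consider the classifier that predicts $1$ exactly when feature $i_j$ is present in $R'$. It agrees with $h_j(Z)$ unless $R$ deletes that feature. The pool has probability at least $4\rho$, which gives the bound on the error.
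\end{proof}

The entries that remain also serve tasks that the curator has never seen.

\begin{cor}\label{cor:generic}
Suppose that $\mu$ satisfies $\AT(C)$, and let $Q_0=8C\ln\frac1{P(A)P(D)}$. For independent features, $8C$ can be replaced by $2$. There is a redaction $R$ that is independent of the group and has $\sum_iq_i^2\le Q_0$.

Moreover, for each $\delta>0$ there is a set of at most $Q_0/\delta^2$ features with the following property. Every $\rho$-balanced task $\tau$ whose pool and labels are determined by $d$ features outside this set satisfies $\err_\tau(R)\le d\delta/(4\rho)$ and $U^{\mathrm{EO}}_\tau(R)\le d\delta/\rho$.
\end{cor}

\begin{proof}
Apply Lemma~\ref{lem:cover} with $F$ and $V$ constant and $S$ the group. This proves the first part. The exceptional set is $\{i:q_i>\delta\}$.

Call an output \emph{intact} if it shows all $d$ features of the task. The output is intact with probability at least $1-d\delta$, in either group. An intact output determines both pool membership and the label. This gives the bound on the error.

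Fix a label $y$. For each group $G$, the measure $\Pr[R=\cdot\,,\ x\in B_{G,y}\mid G]$ has total mass at least $\rho$. Its restriction to intact outputs is the same for both groups, and the rest has mass at most $d\delta$. After normalization, the two measures therefore have a common part of mass at least $1-d\delta/\rho$. So the laws of $R$ on $B_{A,y}$ and $B_{D,y}$ are within $d\delta/\rho$ in total variation.
\end{proof}

\section{How many features must be deleted?}\label{sec:lower}
The next theorem shows that the number of deletions in Theorems~\ref{thm:main} and~\ref{thm:alone} is optimal. It applies even if the curator may publish anything else alongside the redaction and may lose a constant amount of accuracy.

\begin{thm}\label{thm:lower}
There are absolute constants $c_0,k_0,\eta_0>0$ such that the following holds for all $n,k\ge k_0$ and $0<\eta\le\eta_0$. Let $P$ be uniform on $X=\{\pm1\}^n$, with the coordinates as features. There are groups, $\frac18$-balanced tasks $\tau_1,\dots,\tau_k$ with pool $X$, and a representation $F$ with at most $2^k$ values, such that:
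\begin{enumerate}
\item $U_{\tau_j}(F)=0$ for all $j$.
\item Suppose that a representation $Z$ has $U^{\mathrm{EO}}_{\tau_j}(Z)\le\eta$ and $\err_{\tau_j}(Z)\le\err_{\tau_j}(F)+\frac1{25}$ for all $j$. Then every redaction $R$ that is a function of $Z$ satisfies
\[
\del(R)\ge c_0\min\big\{n,\sqrt{n\,\Lambda(k,\eta)}\big\}.
\]
\end{enumerate}
\end{thm}

In this section labels are signs, with $-1$ in place of $0$. One coordinate $\gamma$ gives the group, with $A=\{\gamma=1\}$. We use Khintchine's inequality in its sharp form \cite{szarek}: for independent uniform signs $\epsilon_i$, we have $\E|\sum_iw_i\epsilon_i|\ge\|w\|_2/\sqrt2$.

The proof rests on three lemmas. The first shows that one EO task can force a chosen bit to be hidden.

\begin{lem}\label{lem:hide}
Let $\chi:X\to\{\pm1\}$ be independent of $\gamma$, with $|\E\chi|\le\frac12$. The task with pool $X$ and label $\gamma\chi$ is $\frac18$-balanced. If $Z$ has EO unfairness at most $\eta$ on it, then $\E\big|\E[\chi\mid Z]-\E\chi\big|\le\eta$.
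\end{lem}

\begin{proof}
Let $p=\Pr[\chi=1]\in[\frac14,\frac34]$. The cells have probabilities $p/2$ and $(1-p)/2$. Substituting them in the definition of $g^-$ gives
\[
g^-=\frac{\one_{\chi=1}}p-\frac{\one_{\chi=-1}}{1-p}=\frac{\chi-\E\chi}{2p(1-p)}.
\]
The quantity to be bounded is thus $4p(1-p)\|g^-\|_Z\le\eta$.
\end{proof}

The second shows that hiding $O(m)$ bits can force an $m$-valued variable to be hidden. Its proof is in the appendix.

\begin{lem}\label{lem:kashin}
For $m\ge64$ there are functions $\chi_1,\dots,\chi_{100m}:[m]\to\{\pm1\}$, each with mean in $[-\frac12,\frac12]$, such that $\frac1{100m}\sum_j|\langle\chi_j,w\rangle|\ge\frac14\|w\|_2$ for all $w\in\mathbb R^m$.
\end{lem}

The third converts uncertainty into deletions. Given positive integers $m,L$ with $mL\le n/2$, let $\ell$ be the largest odd integer that is at most $n/(2mL)$. Then $\ell\ge n/(6mL)$. Set aside $mL$ disjoint \emph{blocks} of $\ell$ coordinates, indexed by $(u,v)\in[m]\times[L]$ and not containing $\gamma$. Let $M_{u,v}$ be the majority of block $(u,v)$. At least $n/2$ coordinates lie outside the blocks. A \emph{completion} of a redacted record is a point of $X$ that agrees with its visible entries.

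\begin{lem}\label{lem:blocks}
For each $(u,v)$, let $Y_{u,v}$ be a random sign that is independent of block $(u,v)$. Say that the block \emph{fails} if $R$ has no completion in which its majority is $Y_{u,v}$. If a uniformly chosen block fails with probability at most $\frac18$, then $\del(R)\ge\sqrt{nmL}/50$.
\end{lem}

\begin{proof}
Choose a block uniformly. Let $\sigma$ be its sum and $Y$ its target sign, and put $W=(-Y\sigma)_+$. The product $Y\sigma$ is distributed as a sum of $\ell$ uniform signs, so $\E W\ge\sqrt{\ell/8}$ and $\E W^2=\ell/2$.

Changing one coordinate changes the sum by $2$. So unless the block fails, at least $W/2$ of its coordinates are deleted. By the Cauchy--Schwarz inequality, $\E[W\one_{\mathrm{fail}}]\le\sqrt\ell/4$. Therefore
\[
\del(R)\ge\frac{mL}2\Big(\frac1{\sqrt8}-\frac14\Big)\sqrt\ell\ge\frac{mL\sqrt\ell}{20}\ge\frac{\sqrt{nmL}}{50}.\qedhere
\]
\end{proof}

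\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $k_0=12800$ and $\eta_0=1/800$. We have
\[
\Lambda(k,\eta)\le k\min\{\eta^{-2},k\}+k\ln(1/\eta).
\]
We give an instance for each of the two terms, and the one for the larger term proves the theorem. If an instance has fewer than $k$ tasks, we repeat one of them.

\emph{The first term.} Let $m$ be the largest power of $2$ that is at most $\min\{k/200,(100\eta)^{-2},n/2\}$, so that $m\ge64$. Let $L=\min\{\lfloor k/2\rfloor,\lfloor n/(2m)\rfloor\}$. Then
\[
mL=\Omega\big(\min\{n,\ k\min\{\eta^{-2},k\}\}\big).
\]
Use $\log_2m$ further coordinates outside the blocks to encode a uniform \emph{address} $a\in[m]$. There are $L$ tasks with labels $M_{a,1},\dots,M_{a,L}$. There are $100m$ more with labels $\gamma\chi_j(a)$, where the $\chi_j$ come from Lemma~\ref{lem:kashin}. These are at most $k$ tasks, all $\frac18$-balanced.

Let $F=(M_{a,1},\dots,M_{a,L})$. It is independent of $(a,\gamma)$, so it is perfectly fair for both kinds of task. It makes no errors on the first kind.

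Let $Z$ and $R$ be as in the theorem. Let $w_Z\in\mathbb R^m$ be the law of $a$ given $Z$, minus the uniform law. Lemma~\ref{lem:hide} gives $\E|\langle\chi_j,w_Z\rangle|\le\eta$ for all $j$, so Lemma~\ref{lem:kashin} gives $\E\|w_Z\|_2\le4\eta$. Let $a'$ be a uniform address that is independent of everything else. The total variation distance between $(Z,a)$ and $(Z,a')$ is
\begin{equation}\label{eq:address}
\tfrac12\E\|w_Z\|_1\le2\eta\sqrt m\le\tfrac1{50}.
\end{equation}

Fix $v$, and let $h_v(Z)$ predict $M_{a,v}$ with error at most $\frac1{25}$. Call $(Z,u)$ \emph{consistent} if $R$ has a completion in which block $(u,v)$ has majority $h_v(Z)$. The true record is a completion, so $(Z,a)$ is consistent with probability at least $1-\frac1{25}$. By \eqref{eq:address}, $(Z,a')$ is consistent with probability at least $1-\frac1{25}-\frac1{50}$.

Put $Y_{u,v}=M_{a,v}$ when $u\ne a$, and let $Y_{u,v}$ be a fresh random sign when $u=a$. Then $Y_{u,v}$ is independent of block $(u,v)$. Block $(a',v)$ can fail only if $(Z,a')$ is inconsistent, or $h_v(Z)\ne M_{a,v}$, or $a'=a$. It therefore fails with probability at most
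\[
\tfrac1{25}+\tfrac1{50}+\tfrac1{25}+\tfrac1{64}<\tfrac18.
\]
Lemma~\ref{lem:blocks} gives $\del(R)\ge\sqrt{nmL}/50$.

\emph{The second term.} Let $m=\min\{k-1,\lfloor n/2\rfloor\}$ and $L=\min\{\lfloor\log_2\frac1{16\eta}\rfloor,\lfloor n/(2m)\rfloor\}$. Then $mL=\Omega(\min\{n,k\ln(1/\eta)\})$. Let $\chi_0$ be a coordinate outside the blocks and distinct from $\gamma$. For $u\in[m]$ define
\[
E_u=\{\chi_0=-1\text{ and }M_{u,v}=1\text{ for all }v\},\qquad \chi_u=\chi_0+2\cdot\one_{E_u}.
\]
The event $E_u$ has probability $p=2^{-L-1}\ge8\eta$, and $\chi_u$ is a sign with mean $2p\le\frac12$. The tasks have labels $\gamma\chi_0,\dots,\gamma\chi_m$, and $F$ is constant.

Applying Lemma~\ref{lem:hide} to $\chi_0$ and $\chi_u$ gives $\E|\Pr[E_u\mid Z]-p|\le\eta$. Hence $\Pr[E_u\mid Z]=0$ with probability at most $\eta/p\le\frac18$. Whenever $\Pr[E_u\mid Z]>0$, the redacted record has a completion in $E_u$. Lemma~\ref{lem:blocks}, with all $Y_{u,v}=1$, gives $\del(R)\ge\sqrt{nmL}/50$.
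\end{proof}

Lemma~\ref{lem:blocks} also shows why the curator cannot simply hide the whole profile. Take $L=1$ and $m=2^{k-1}\le n/2$, and let $S=(a,M_{a,1})$, which has $k$ bits. If $R$ is independent of $S$, then for every $u$ each output has a completion with $M_{u,1}=1$. So $\del(R)\ge\sqrt{n2^{k-1}}/50$.

\section{Deletion for arbitrary feature distributions}\label{sec:general}
Some condition on the features is needed. If every feature is a copy of the group, an exactly DP fair redaction shows none of them. We now identify the condition.

Let $W_1(\nu,\mu)$ be the least expected Hamming distance over all couplings of $\nu$ and $\mu$. Define
\[
T_\mu(b)=\max\ \E\,W_1(\mu_c,\mu).
\]
The maximum is over random variables $c$ with at most $2^b$ values, jointly distributed with $\omega\sim\mu$, and $\mu_c$ is the law of $\omega$ given $c$. Thus $T_\mu(b)$ measures how far $b$ bits of information can move the distribution of the record.

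\begin{thm}\label{thm:general}
Let $\mu$ be any distribution on $\Omega$, and let $\eta\in(0,1)$.
\begin{enumerate}
\item For any $\rho$-balanced tasks $\tau_1,\dots,\tau_k$ and any $F$ with at most $2^b$ values, there is a redaction $R$ with $U_{\tau_j}(F,R)\le U_{\tau_j}(F)+\eta$ for all $j$ and
\[
\del(R)\le\lceil1/(4\rho\eta^2)\rceil\;T_\mu(b+2k+1).
\]
\item There are a population with record law $\mu$, a $\frac14$-balanced task, and a perfectly fair $F$ with at most $2^b$ values, for which the following holds. If $(F,R)$ has DP or EO unfairness at most $\eta$, then $\del(R)\ge T_\mu(b)-\eta n$.
\end{enumerate}
\end{thm}

\begin{proof}
For the first part, use the sampled cover in Lemma~\ref{lem:cover}. Let $\pi_v$ couple each $\mu_{c(v),s}$ optimally with one common sample from $\mu$. The records can disagree only where one of them differs from that sample. Hence $\del(R)\le m\,\E W_1(\mu_{F,S},\mu)$, where $m=\lceil1/(4\rho\eta^2)\rceil$. The pair $(F,S)$ has at most $2^{b+2k+1}$ values.

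For the second part, take a joint law of $(c,\omega)$ that attains $T_\mu(b)$. An individual consists of a group, a label and a pair $(c,\omega)$. The group is a fair coin, and the label is a fair coin independent of everything else. In group $A$ the pair has the chosen law. In group $D$ it has the product of the two marginals of that law. Let the record be $\omega$, let $F=c$, and let the pool be $X$. Then $F$ has the same law on all four cells.

Here $g^{\mathrm{DP}}=g^+$. Under either hypothesis, then, the laws of $(F,R)$ in the two groups are within $\eta$ in total variation. Couple $(c,R,\omega)$ from $A$ with $(c',R',\omega')$ from $D$ so that $(c,R)=(c',R')$ with probability at least $1-\eta$. On this event, $\omega$ and $\omega'$ differ only in entries that both $R$ and $R'$ delete.

By Kantorovich duality, there are $1$-Lipschitz functions $\phi_c:\Omega\to[0,n]$ with $\E_{\mu_c}\phi_c-\E_\mu\phi_c=W_1(\mu_c,\mu)$. Therefore
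\[
T_\mu(b)=\E[\phi_c(\omega)-\phi_{c'}(\omega')]\le\del(R)+\eta n.\qedhere
\]
\end{proof}

For a sequence of laws $\mu_n$ on $n$ features, Theorem~\ref{thm:general} shows that the following are equivalent.
\begin{itemize}
\item For all fixed $\eta,\rho>0$, any $o(n)$ tasks that are $\rho$-balanced, and any representation of $o(n)$ bits, a redaction with $o(n)$ deletions can be added at a cost of at most $\eta$ in unfairness.
\item $T_{\mu_n}(b_n)=o(n)$ whenever $b_n=o(n)$.
\end{itemize}
The second condition is a form of measure concentration, known in ergodic theory as extremality (see \cite{austin}).

\section{Conclusion}\label{sec:conclusion}
The weakness of feature deletion comes largely from deleting the same features for everyone. For weakly dependent features, deletion tailored to the individual reproduces every attainable trade-off between accuracy and fairness on $k$ tasks. Its worst-case price is $\Theta(\min\{n,\sqrt{n\Lambda(k,\eta)}\})$ features. Which features must go depends on the context, in line with \cite{lechner}, but the number that must go often is bounded in every context.

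Our constructions assume a known distribution, and we do not claim that they are computationally efficient. Finding efficient versions for structured models is a natural next step. Another question concerns a curator who wants fairness for $k$ tasks and has no accuracy requirement. For independent features, our results place the worst-case value of $\sum_iq_i^2$ between $k\log(1/\eta)$ and $\Lambda(k,\eta)$, up to constants. We do not know where in this range it lies.

\newpage
\section*{Appendix}

\begin{proof}[Proof of Claim~\ref{clm:fixed}]
Suppose that $j$ features are kept. Let $\sigma$ be their sum and $\sigma'$ the sum of the others. With $\gamma=\mathrm{sign}(\sigma+\sigma')$, the DP unfairness is $\E|\E[\gamma\mid\sigma]|$. The two sums have opposite parity, and $\sigma'$ is symmetric. So when $|\sigma|=u$,
\[
|\E[\gamma\mid\sigma]|=\Pr[|\sigma'|<u].
\]
Among the integers with the parity of $\sigma'$, the interval $(-u,u)$ contains the $u$ most likely ones. By Chebyshev's inequality, at most $3\sqrt n$ of these integers carry probability at least $3/4$. Hence $\Pr[|\sigma'|<u]\ge\min\{u,3\sqrt n\}/(4\sqrt n)$.

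We have $\min\{u,3\sqrt n\}\ge u-u^2/(12\sqrt n)$. By Khintchine's inequality, the unfairness is therefore at least
\[
\frac1{4\sqrt n}\Big(\sqrt{j/2}-\frac j{12\sqrt n}\Big)\ge\frac17\sqrt{j/n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kashin}]
Call $\chi\in\{\pm1\}^m$ \emph{good} if its mean lies in $[-\frac12,\frac12]$. By Chebyshev's inequality, a uniform $\chi$ fails to be good with probability at most $4/m\le1/16$. For a unit vector $w$, the inequalities of Khintchine and Cauchy--Schwarz give
\[
e(w):=\E\big[\,|\langle\chi,w\rangle|\ \big|\ \text{good}\big]
\ge\E\big[|\langle\chi,w\rangle|\one_{\mathrm{good}}\big]\ge\frac1{\sqrt2}-\frac14>0.45.
\]
Draw $N=100m$ independent uniform good vectors $\chi_j$, and independent uniform signs $\epsilon_j$. We apply symmetrization and then the contraction principle \cite{ledoux}, which says that $\E\sup_{a\in\mathcal A}\sum_j\epsilon_j|a_j|\le\E\sup_{a\in\mathcal A}\sum_j\epsilon_ja_j$ for bounded $\mathcal A\subset\mathbb R^N$. This gives
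\[
\E\sup_{\|w\|_2=1}\Big(e(w)-\frac1N\sum_j|\langle\chi_j,w\rangle|\Big)
\le\frac2N\,\E\Big\|\sum_j\epsilon_j\chi_j\Big\|_2\le2\sqrt{\frac mN}=0.2.
\]
So for some choice of the vectors, $\frac1N\sum_j|\langle\chi_j,w\rangle|\ge\frac14$ for all unit $w$.
\end{proof}

\end{document}
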